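# Hybrid Covariance Thresholding Is Optimal and Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes two limits on improving the hybrid covariance thresholding algorithm of Tang, Yang, Peng and Xu, which splits group graphical lasso by a separate partition for each class. First, for every possible outcome of its threshold tests, there are covariance matrices on which the hybrid partition is exact in all classes. Hence no safe rule built on these tests improves it on even one input. Second, its merging loop cannot be avoided. Uniform thresholding needs one pass over the $p\times p$ covariance matrices and $O(p\log p)$ bits of memory. We prove that, already for two classes, an algorithm with $m\ge p$ bits needs $\tilde\Omega(p^2/m)$ passes to tell whether hybrid thresholding gives groups of constant size or both estimated graphs are connected. The bound is unconditional, covers randomized algorithms that use the covariances in any way, and is tight up to logarithmic factors for nearly linear memory.

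## 1 Introduction

Graphical lasso estimates a sparse precision matrix from a sample covariance matrix. The connected components of the estimated graph can be found before any optimization, because they equal those of the thresholded covariance matrix [11,15]. Under further conditions, thresholding even gives the edges [6].

Joint graphical lasso estimates the graphs of $K$ related classes together. Danaher et al. [3] found the exact screening rule for the group penalty, and Yang et al. [16] did so for the fused penalty. These rules are uniform: they use one partition for all classes. Tang et al. [12] introduced hybrid thresholding, which gives each class its own partition and can produce much smaller groups.

Hybrid thresholding lacks two features of the uniform rules. Its sufficient condition does not match the necessary condition of [12], so a better threshold rule might exist. It also needs a loop, because a merge in one class can force a merge in another. A uniform rule can discard each covariance entry after reading it once, which matters when the matrices do not fit in memory.

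This paper shows that neither drawback can be removed. The hybrid partition is the finest one that the tests of [12] can certify, on every input (Theorem 2). Moreover, a safe rule with nearly linear memory must make nearly $p$ passes, or it fails to split at all some input that hybrid thresholding cuts into groups of constant size (Theorem 4).

We know of no earlier lower bound of either kind for class-specific screening. The closest work on passes concerns graph problems that, like ours, can be solved with nearly linear communication. Assadi et al. proved $\tilde\Omega(p^{1/5})$ passes for the lexicographically first maximal independent set [1], and later $\tilde\Omega(p^{1/3})$ for that problem and for $k$-cores [2]. To reach $\tilde\Omega(p)$, we use one table of nearly $p^2$ bits in nearly $p$ successive steps. The construction borrows the routing of requests in order of arrival from cyclic circuits [7,8], and alternating extraction from cryptography [5].

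The longer proofs are given in full in the supplementary material after the references.

## 2 Notation and Definition

An *input* is a tuple $S=(S^{(1)},\dots,S^{(K)})$ of $p\times p$ covariance matrices. For a pair $e=\{i,j\}$ of distinct variables, $S_e\in\mathbb R^K$ collects its $K$ entries, and likewise for other tuples of matrices. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. The symbol $\tilde\Omega$ hides powers of $\log p$.

**Feasible partition.** A non-uniform partition divides the variables into groups separately in each class. A pair is *joined* in class $k$ if its variables share a group there. The *exact partition* consists, in each class, of the connected components of the estimated graph. A partition is *feasible* if the exact partition refines it in every class. A screening rule is *safe* if it always returns a feasible partition.

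**Passes.** In one pass, an algorithm reads the entries row by row, receiving all $K$ values of an entry together. It keeps $m$ bits between entries and forms its output from its final memory. Its computation is otherwise unrestricted.

**Protocols.** Alice holds the first $\lfloor p/2\rfloor$ rows of every matrix and Bob holds the rest. They send messages in turn, starting with Alice, and the last message contains the answer. Passing the memory back and forth turns an $r$-pass decision algorithm into a protocol with $2r$ messages and $2rm$ bits.

## 3 Joint Graphical Lasso

Fix $\lambda_1,\lambda_2>0$. Group graphical lasso minimizes

$$\sum_{k=1}^K\Big(-\log\det\Theta^{(k)}+\operatorname{tr}(S^{(k)}\Theta^{(k)})+\lambda_1\sum_{i,j}|\Theta^{(k)}_{ij}|\Big)+2\lambda_2\sum_e\|\Theta_e\| \tag{1}$$

over positive definite matrices. The minimizer $\Theta$ is unique and varies continuously with a positive definite input.

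Let $W^{(k)}=(\Theta^{(k)})^{-1}$. Let $\sigma(x)=\operatorname{sign}(x)(|x|-\lambda_1)_+$ act coordinatewise, and put $R_e=\sigma(W_e-S_e)$. The optimality conditions are

$$W^{(k)}_{ii}=S^{(k)}_{ii}+\lambda_1,\qquad \|R_e\|\le\lambda_2,\qquad R_e=\lambda_2\frac{\Theta_e}{\|\Theta_e\|}\ \text{ if }\Theta_e\ne0. \tag{2}$$

If the diagonal is left unpenalized, our constructions work with $M$ in place of $M-\lambda_1$ below.

**Lemma 1.** *Suppose all diagonal entries of $S$ equal $M-\lambda_1$, all other entries have absolute value at most $B-\lambda_1-\lambda_2$, and $M\ge4pB$. Put $\xi=2p^2B^2/M$. Then each $S^{(k)}$ is positive definite, and*

$$\|W^{(k)}/M-I\|_\infty\le\tfrac14,\qquad \|M\Theta^{(k)}-I\|_\infty\le\tfrac12,\qquad |M^2\Theta^{(k)}_e+W^{(k)}_e|\le\xi .$$

*Proof.* Each $S^{(k)}$ is strictly diagonally dominant. By (2), $W^{(k)}=M(I+E)$ with $\|E\|_\infty\le pB/M\le1/4$. Then $M\Theta^{(k)}=I-E+E^2(I+E)^{-1}$, and the last term has norm at most $2(pB/M)^2$. ∎

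## 4 Uniform and Hybrid Thresholding

Let $\mathcal A_e=\{k:|S^{(k)}_e|>\lambda_1\}$, and call $e$ *strong* if $\|\sigma(S_e)\|>\lambda_2$. Uniform thresholding [3] returns the components of the graph of strong pairs.

The sufficient condition (8) of [12] asks that a strong pair be joined in some class, and that a pair joined in some class be joined throughout $\mathcal A_e$. Equivalently:

> **(C)** If $e$ is strong, or is joined in some class, then $e$ is joined in every class of $\mathcal A_e$.

We use two results of [12, Theorems 3 and 4]. Every partition satisfying (C) is feasible, and the hybrid algorithm returns the finest such partition. We call it the *hybrid partition*. In particular, if the exact partition satisfies (C), then it equals the hybrid partition.

The following elementary upper bounds are the benchmark for Section 6.

**Theorem 1.** *Let $K$ be fixed. The uniform partition can be computed in one pass with $O(p\log p)$ bits. The hybrid partition can be computed in one pass with $O(p^2)$ bits, in $O(p)$ passes with $O(p\log p)$ bits, or by a protocol with $O(p)$ messages and $O(p\log p)$ bits in total.*

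*Proof.* For the uniform partition, merge the groups of each strong pair as it arrives. For the hybrid partition, one pass suffices to store every $\mathcal A_e$ and mark the strong pairs. Alternatively, start from singletons and make, in each pass, the merges that (C) forces. There are at most $K(p-1)$ merges, and a pass without a merge certifies (C). In the protocol, each player announces the new merges forced by his or her own rows. ∎

## 5 Optimality of Hybrid Thresholding

The necessary and the sufficient conditions of [12] together use three tests:

$$|S^{(k)}_e|>\lambda_1,\qquad |S^{(k)}_e|>\lambda_1+\lambda_2,\qquad \|\sigma(S_e)\|>\lambda_2 .$$

The *pattern* of an input is the list of their outcomes over all $e$ and $k$. A *threshold rule* is any function of the whole pattern, with no limit on its running time.

**Theorem 2.** *For every $K$, every input $S$ and every $\varepsilon>0$, there is a nonempty open set of positive definite inputs $S'$ such that:*

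1. *$S'$ has the pattern of $S$, and $\|S'_e-S_e\|<\varepsilon$ for every strong pair $e$;*
2. *the exact partition of $S'$ is the hybrid partition of $S$.*

A safe threshold rule gives the same answer on $S$ and $S'$. Its answer on $S$ is therefore at least as coarse as the hybrid partition in every class. Thus these tests cannot narrow the gap left in [12].

The input $S'$ depends on the whole pattern. Our lower bound needs inputs that can be written down one pair at a time. Let $K=2$ and give each pair one of five labels.

| Label | null | strong-1 | strong-2 | weak-1 | weak-2 |
|---|---|---|---|---|---|
| $S^{(1)}_e$ | $0$ | $\lambda_1+2\lambda_2$ | $0$ | $\lambda_1+\lambda_2$ | $-\lambda_1$ |
| $S^{(2)}_e$ | $0$ | $0$ | $\lambda_1+2\lambda_2$ | $-\lambda_1$ | $\lambda_1+\lambda_2$ |

Both strong-$k$ and weak-$k$ pairs have $\mathcal A_e=\{k\}$, and only the former are strong. Set every diagonal entry to $M-\lambda_1$, where

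$$B=2\lambda_1+3\lambda_2,\qquad M=108\,p^4B^2/\min(\lambda_1,\lambda_2).$$

We call the result a *labeled input*. It is positive definite by Lemma 1.

**Theorem 3.** *On every labeled input, the exact partition equals the hybrid partition.*

## 6 Lower Bounds for Non-uniform Screening

We now allow rules that use the numerical entries in any way. Call a two-class input *split* if all its hybrid groups have at most $c_0$ variables, where $c_0$ is a sufficiently large absolute constant. Call it *connected* if both estimated graphs are connected.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all large $p$. Suppose a labeled input is promised to be split or connected, and we must decide which, with error probability at most $1/3$.*

1. *Every protocol uses at least $cp/\log^6p$ messages or at least $cp^2/\log^{10}p$ bits.*
2. *The number of passes of every algorithm with $m$ bits of memory is at least*
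$$\frac c2\,\min\Big\{\frac{p}{\log^6p},\ \frac{p^2}{m\log^{10}p}\Big\}.$$

By Theorem 1, both quantities in part 1 are optimal up to logarithmic factors. With $O(p)$ messages, nearly linear communication suffices. With slightly fewer, the players can do little better than send the whole pattern. Part 2 is tight in the same sense when $m$ is nearly linear.

On a connected input, a safe rule must return one group in each class. So a deterministic safe rule with fewer passes than in part 2 also returns one group in each class on some split input. Tang et al. measure the cost of the subsequent eigendecompositions by the sum of the cubes of the group sizes. On that input the cost is $2p^3$, against $O(p)$ for hybrid thresholding. This ratio has the largest possible order.

A simpler part of the construction limits parallel algorithms, even when they have random access to the entries.

**Theorem 5.** *For rational $\lambda_1,\lambda_2$, distinguishing split from connected labeled inputs is P-hard under logspace reductions. Unless NC = P, no safe rule in NC finds a nontrivial partition on every split input.*

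The proof of Theorem 4 has three steps. Section C turns a system of forced merges into a labeled input. Section D builds such a system, of size nearly $N$, that makes $N$ adaptive lookups in $N\times N$ tables while keeping all groups bounded. Section E gives a sequence of lookups that two players cannot shorten.

## 7 Conclusion and Discussion

Hybrid thresholding extracts everything that its tests reveal about the components. With nearly linear memory, its plain merging loop also uses a nearly optimal number of passes in the worst case. The lower bound applies to the dynamic screening proposed in [12] as well, provided the intermediate estimates count toward the memory.

Two questions remain. First, the weak pairs of a labeled input lie on the thresholds. Exact ties are inessential: there are finitely many labelings for each $p$, so by continuity all off-diagonal entries can be shrunk by a common factor close to one. For threshold rules, any entries with the same pattern will do. For arbitrary rules, however, we do not prove a lower bound when the entries are promised to stay an inverse polynomial distance from the thresholds. Second, we do not know whether about $p^2/m$ passes suffice for intermediate values of $m$.

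# Supplementary Material

## A Proof of Theorem 2

Decrease $\varepsilon$ so that $\varepsilon<\lambda_2$ and $\|\sigma(S_e)\|>\lambda_2+2\varepsilon$ for all strong pairs. Choose $B$ so that $B-\lambda_1-\lambda_2$ exceeds $\lambda_1+\lambda_2$ and every $|S^{(k)}_e|$. Choose $M\ge4pB$ so large that $\sqrt K\xi<\varepsilon$ in Lemma 1.

Let $\mathcal U$ be the set of inputs that satisfy part 1 of the theorem with no test tied, have diagonal $M-\lambda_1$, and have off-diagonal entries below $B-\lambda_1-\lambda_2$ in absolute value. This set is open among inputs with that diagonal. It is nonempty, since we may reset the diagonal of $S$ and shrink its other entries slightly.

Choose $S'\in\mathcal U$ whose solution $\Theta$ has the most nonzero entries. We show that its exact partition satisfies (C).

Suppose (C) fails for $e=\{i,j\}$ and a class $k\in\mathcal A_e$. Then $\Theta^{(k)}_e=W^{(k)}_e=0$, so $R^{(k)}_e\ne0$. By (2), the whole vector $\Theta_e$ is zero, and Lemma 1 gives $\|W_e\|<\varepsilon$. As $\sigma$ is 1-Lipschitz, $\|\sigma(S'_e)\|<\lambda_2+\varepsilon$. Thus $e$ is not strong, and it must be joined in some class $t$.

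**Step 1: we may assume $W^{(t)}_e\ne0$.** This entry is a rational function of the nonzero entries of $\Theta^{(t)}$. The function is not identically zero, as one sees by keeping only the diagonal and small entries along one path from $i$ to $j$. An arbitrarily small change of the nonzero entries therefore makes it nonzero. Conjugation by a diagonal matrix close to $I$ then restores the diagonal of $W^{(t)}$ to $M$.

Call the new tuples $\bar\Theta$ and $\bar W$. The entries of $\bar\Theta$ and $\Theta$ have the same signs. For each pair $f$, let $\bar R_f=\lambda_2\bar\Theta_f/\|\bar\Theta_f\|$ if $\Theta_f\ne0$, and $\bar R_f=R_f$ otherwise. Keep the diagonal of $S'$ and put

$$\bar S_f=S'_f+(\bar W_f-W_f)-(\bar R_f-R_f).$$

Since $\bar R_f$ and $R_f$ have the same signs, $\sigma(\bar W_f-\bar S_f)=\bar R_f$. So $\bar\Theta$ is the solution for $\bar S$, and $\bar S\in\mathcal U$ if the change is small. Replace $S'$ by $\bar S$. We still have $\Theta_e=0$ and $\|W_e\|<\varepsilon$.

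**Step 2: one more entry becomes nonzero.** Let $s_l$ be the sign of $W^{(l)}_e$, with $s_l=1$ at zero. Fix $0<\delta<\min(\lambda_1,|W^{(t)}_e|)$ and put $\bar x=\lambda_2/\sqrt{|\mathcal A_e|}$. Define $S(x)$ by changing only the pair $e$ of $S'$:

$$S^{(l)}_e(x)=\begin{cases}-s_l(\lambda_1+x),&l\in\mathcal A_e,\\ -s_l(\lambda_1-\delta),&l\notin\mathcal A_e.\end{cases}$$

Then $S(x)\in\mathcal U$ for $0<x<\bar x$, and

$$\|\sigma(W_e-S_e(x))\|^2=\sum_{l\in\mathcal A_e}(|W^{(l)}_e|+x)^2+\sum_{l\notin\mathcal A_e}(|W^{(l)}_e|-\delta)_+^2 .$$

This expression increases strictly with $x$. It is below $\lambda_2^2$ at $0$, and the term $l=t$ puts it above $\lambda_2^2$ at $\bar x$. Let $x_0$ be the crossing point. By (2), $\Theta$ is also the solution for $S(x_0)$.

For $x$ slightly above $x_0$, the solution for $S(x)$ keeps all nonzero entries of $\Theta$, by continuity. It is also nonzero at $e$. Indeed, among tuples that vanish at $e$, the objective does not depend on $x$ and has the unique minimizer $\Theta$, which violates (2) for $S(x)$. This contradicts the choice of $S'$.

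Hence the exact partition of $S'$ is the hybrid partition. All nearby inputs, including those with a different diagonal, have the same pattern and keep the nonzero entries of $\Theta$. Their exact partition is therefore the same. ∎

## B Proof of Theorem 3

Here $\xi=\min(\lambda_1,\lambda_2)/(54p^2)$. Put $\gamma=1/(18p^2)$. We first show that positive off-diagonal entries of $\Theta$ are small:

$$\Theta^{(k)}_e>0\quad\Longrightarrow\quad M^2\Theta^{(k)}_e\le\gamma W^{(k)}_e. \tag{3}$$

If $\Theta^{(k)}_e>0$, then (2) gives $W^{(k)}_e>S^{(k)}_e+\lambda_1\ge0$, while Lemma 1 gives $W^{(k)}_e<\xi<\lambda_1$. This forces $S^{(k)}_e=-\lambda_1$, and so $R^{(k)}_e=W^{(k)}_e\in(0,\xi)$.

In the other class $l$ we then have $S^{(l)}_e=\lambda_1+\lambda_2$, so the same argument rules out $\Theta^{(l)}_e>0$. Since $\|R_e\|=\lambda_2$, we get $-\lambda_2\le R^{(l)}_e\le\xi-\lambda_2<0$. Thus $W^{(l)}_e=R^{(l)}_e+\lambda_2\in[0,\xi]$. Lemma 1 now gives $M^2\|\Theta_e\|\le3\xi$, and

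$$M^2\Theta^{(k)}_e=M^2\|\Theta_e\|R^{(k)}_e/\lambda_2\le\gamma W^{(k)}_e .$$

Next we show that $W^{(k)}$ is positive on each component. Fix $k$ and put $X=W^{(k)}/M$. By (3),

$$X^{-1}=Z+\Gamma\circ X,\qquad 0\le\Gamma_{ij}\le\gamma,$$

where $\circ$ is the entrywise product and $Z$ is $X^{-1}$ with its positive off-diagonal entries set to zero. We have $\|Z-I\|_\infty\le1/2$. So $Z$ is positive definite with nonpositive off-diagonal entries, and $G=Z^{-1}$ is entrywise nonnegative with $\|G\|_\infty\le2$.

We use the classical inequality [14]

$$G_{iu}G_{uj}\le G_{uu}G_{ij}. \tag{4}$$

It is trivial for $u\in\{i,j\}$. Otherwise $G_{ij}-G_{iu}G_{uj}/G_{uu}$ is an entry of the inverse of a principal submatrix of $Z$, and is therefore nonnegative.

The matrix $X$ is a fixed point of $\Psi(Y)=G-G(\Gamma\circ Y)Y$. On the ball $\|Y\|_\infty\le3$, which contains $X$, this map has Lipschitz constant at most $12\gamma<1$. The ball also contains the box $G/2\le Y\le3G/2$, defined entrywise. For $Y$ in the box, two uses of (4) give

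$$|\Psi(Y)_{ij}-G_{ij}|\le\tfrac94\gamma\sum_{u,v}G_{iu}G_{uv}G_{vj}\le9\gamma p^2G_{ij}=\tfrac12G_{ij}.$$

So $\Psi$ has a fixed point in the box, and by uniqueness it is $X$. By (4), the relation $G_{ij}>0$ is an equivalence relation. Hence $X$ is block diagonal with strictly positive blocks, and $X^{-1}$ vanishes outside these blocks. Every pair joined in class $k$ of the exact partition thus has $W^{(k)}_e>0$.

Finally we check (C) for the exact partition. Suppose $\mathcal A_e=\{k\}$ and $e$ is not joined in class $k$, so that $W^{(k)}_e=0$. If $e$ is strong, then $|R^{(k)}_e|=2\lambda_2$. If $e$ is weak and joined in the other class $l$, then $|R^{(k)}_e|=\lambda_2$ and $R^{(l)}_e=W^{(l)}_e>0$. Both cases contradict $\|R_e\|\le\lambda_2$. ∎

## C Merge Systems and Proof of Theorem 5

A *merge system* is a directed multigraph with two target nodes and a set of *couplings*. A coupling is an unordered pair of distinct arcs. The *closure* is the smallest equivalence relation $\approx$ on nodes such that coupled arcs with equivalent tails have equivalent heads. Its equivalence classes are *clusters*. The system *accepts* if its targets are equivalent.

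The *size* of a system counts nodes and arcs, but not couplings. To add an *implication* $u\approx v\Rightarrow u'\approx v'$ means to add new arcs $u\to u'$ and $v\to v'$ and couple them.

**Lemma 2.** *From a merge system of size $s$ and maximum degree $\Delta\ge1$, and any $p\ge13s$, one can construct a labeled input on $p$ variables with these properties.*

1. *If the system accepts, the input is connected.*
2. *If it rejects and its clusters have at most four nodes, all hybrid groups have $O(\Delta)$ variables.*
3. *Each arc $a$ has two variables $a^-,a^+$. Whether $a$ and $b$ are coupled affects only the labels of $\{a^-,b^-\}$ and $\{a^+,b^+\}$.*

*Proof.* We first enlarge the system so that acceptance merges everything. Add at least one isolated node, and list all nodes as $v_1,\dots,v_n$, with $o=v_n$ one of the added nodes. Add further nodes $w_0,\dots,w_n$ and put $v_0=w_0$. Add arcs $g_i:w_{i-1}\to w_i$ for $1\le i\le n$ and $f_i:w_i\to v_i$ for $0\le i\le n$. Couple consecutive arcs $g_i$, and couple consecutive arcs $f_i$. Add an implication from the targets to $w_0\approx w_1$.

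If the original system accepts, all nodes become equivalent. If it rejects, the old clusters are unchanged and the new nodes remain singletons.

Create one variable for each node and two variables $a^-,a^+$ for each arc. The *home* of a node variable is that node, the home of $a^-$ is the tail of $a$, and the home of $a^+$ is its head. One added isolated node gives at most $6s+13\le p$ variables, and each further one gives six more. So we can reach exactly $p$ with at most five spare variables, whose home is $w_0$. Assign labels as follows.

- Each variable other than a node variable forms a strong-1 pair with its home.
- Each pair $\{a^-,a^+\}$ is strong-2.
- For each coupling $\{a,b\}$, the pair $\{a^-,b^-\}$ is weak-2 and $\{a^+,b^+\}$ is weak-1.
- Each pair $\{o,i\}$ with $i\notin\{o,f_n^+\}$ is weak-2.

All other pairs are null. No pair receives two labels, and property 3 holds.

Consider any partition satisfying (C), and coupled arcs $a,b$ whose tails share a group in class 1. Then $\{a^-,b^-\}$ is joined in class 1, hence in class 2. So $\{a^+,b^+\}$ is joined in class 2, hence in class 1, and the heads share a group in class 1. If the system accepts, class 1 therefore has one group. The pairs at $o$, together with $\{f_n^-,f_n^+\}$, then make class 2 one group. Theorem 3 gives property 1.

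Suppose the system rejects. In class 1, group variables whose homes are equivalent. In class 2, group arc variables whose arcs have equivalent tails, and leave the others as singletons. Every strong-$k$ pair is joined in class $k$. The two pairs of a coupling are joined in both classes if the tails are equivalent. Otherwise $\{a^-,b^-\}$ is joined in neither class, and $\{a^+,b^+\}$ is not joined in class 2. The weak pairs at $o$ are joined in neither class. So (C) holds, and the hybrid partition refines this one, whose groups have size $O(\Delta)$. ∎

**Horn clauses.** Logic can be expressed through merges, as in the hardness proofs for congruence closure and unification [4,9]. Represent an atom by disjoint pairs of nodes, one for each use of the atom, linked in a cycle of implications. The atom is *derived* if these pairs are equivalent in the closure.

A clause $\alpha\Rightarrow\beta$ is one implication. A fact $\beta$ is the implication $x\approx x\Rightarrow\beta$ for a new node $x$. A clause $\alpha\wedge\alpha'\Rightarrow\beta$ uses three new nodes and the implications

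$$\alpha\Rightarrow x\approx y,\qquad \alpha'\Rightarrow y\approx z,\qquad x\approx z\Rightarrow\beta .$$

This has linear size and bounded degree, and every consequence of the clauses is derived. Conversely, take a truth assignment satisfying the clauses. Join the pairs of its true atoms, together with $x,y$ when $\alpha$ is true and $y,z$ when $\alpha'$ is true. The resulting relation respects all these couplings, and its equivalence classes have at most three nodes.

*Proof of Theorem 5.* Given a Boolean circuit with fixed inputs, take atoms $[\omega=0]$ and $[\omega=1]$ for each wire $\omega$. Write the inputs as facts and the truth table of each gate as clauses. Let the targets be a pair representing $[\text{output}=1]$. The system accepts exactly when the circuit outputs 1. Lemma 2 then gives a connected input in that case and a split input otherwise. Both steps use logarithmic space, and circuit evaluation is P-complete. ∎

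## D Adaptive Table Lookups

Let $N=2^d$. A *table* is a function $\{0,1\}^d\times\{0,1\}^d\to\{0,1\}$. A *lookup circuit* for tables $T_1,\dots,T_q$ has no inputs. It has $g$ ordinary gates, which are constants or have fan-in at most two, and $N$ lookup gates, numbered $0,\dots,N-1$ in a topological order. Lookup gate $t$ receives an address $(x_t,y_t)$ and returns the $q$ bits $T_h(x_t,y_t)$.

A *bucket* of level $j\in\{0,\dots,d\}$ is a pair $v=(J,\pi)$. Here $J$ is one of the $N/2^j$ aligned intervals of $2^j$ indices, and $\pi$ is a string of $j$ bits. Its *row list* $\Lambda(v)$ contains, in increasing order, the $t\in J$ for which $x_t$ begins with $\pi$. Its *column list* is defined in the same way from $y_t$. The evaluation of the circuit is *spread* if no list has more than $d$ entries.

**Lemma 3.** *A lookup circuit and its tables can be converted into a merge system of bounded degree and size $O(g+Nd^4+qNd^3)$ with these properties.*

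1. *The multigraph does not depend on the tables. It has fixed disjoint arc sets $\mathcal D_1,\dots,\mathcal D_q$ of equal size such that $T_h$ determines the couplings within $\mathcal D_h$. No other coupling depends on the tables.*
2. *If the evaluation is spread, all clusters have at most four nodes, and the system accepts exactly when the circuit outputs 1.*

*Proof.* Represent wires, ordinary gates and the targets as in the proof of Theorem 5. For each lookup we open one path to row $x_t$ and another to column $y_t$, and send a merge along the two paths. As in [7,8], the paths of a request depend only on that request and earlier ones. The construction is the same for all evaluations. In its analysis we assume that the evaluation is spread.

**Choosing the paths.** We describe rows; columns have a separate copy. Let $v=(J,\pi)$ have level $j\ge1$. Its predecessors $v_0,v_1$ are the buckets on the first and second halves of $J$ whose string is $\pi$ without its last bit $\pi_j$. We obtain $\Lambda(v)$ by scanning $\Lambda(v_0)$ and then $\Lambda(v_1)$, keeping the indices $t$ for which bit $j$ of $x_t$ is $\pi_j$.

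Introduce the following atoms, with $c,\beta\in\{0,1\}$ and all positions and counts at most $d$.

| Atom | Meaning |
|---|---|
| $\mathrm{bit}(v,a,i,\beta)$ | $\Lambda(v)$ has an $a$-th entry $t$, and bit $i$ of $x_t$ is $\beta$ |
| $\mathrm{len}(v,a)$ | $\Lambda(v)$ has length $a$ |
| $\mathrm{scan}(v,c,a,a')$ | the scan reaches the point just after $a$ entries of $\Lambda(v_c)$, having kept $a'$ entries in all |
| $\mathrm{link}(v,c,a,a')$ | entry $a$ of $\Lambda(v_c)$ is entry $a'$ of $\Lambda(v)$ |

For the level-0 bucket $v$ with $J=\{t\}$, make $\mathrm{len}(v,1)$ a fact, and let the wire atoms of $x_t$ imply the matching atoms $\mathrm{bit}(v,1,i,\beta)$. At level $j\ge1$, make $\mathrm{scan}(v,0,0,0)$ a fact and add the clauses

$$\begin{aligned}
\mathrm{scan}(v,c,a-1,a')\wedge\mathrm{bit}(v_c,a,j,1-\pi_j)&\Rightarrow\mathrm{scan}(v,c,a,a'),\\
\mathrm{scan}(v,c,a-1,a'-1)\wedge\mathrm{bit}(v_c,a,j,\pi_j)&\Rightarrow\mathrm{link}(v,c,a,a'),\\
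\mathrm{link}(v,c,a,a')&\Rightarrow\mathrm{scan}(v,c,a,a'),\\
\mathrm{link}(v,c,a,a')\wedge\mathrm{bit}(v_c,a,i,\beta)&\Rightarrow\mathrm{bit}(v,a',i,\beta),\\
\mathrm{scan}(v,0,a,a')\wedge\mathrm{len}(v_0,a)&\Rightarrow\mathrm{scan}(v,1,0,a'),\\
\mathrm{scan}(v,1,a,a')\wedge\mathrm{len}(v_1,a)&\Rightarrow\mathrm{len}(v,a').
\end{aligned}$$

There are $N(d+1)$ buckets and $O(Nd^4)$ clauses. Every clause is true under the stated meanings. We also have the following property.

> **(P)** Once the true wire atoms of $x_0,\dots,x_t$ are derived, so are all true bit and link atoms concerning indices at most $t$, and the true length atom of every bucket with $J\subseteq[0,t]$.

This follows by induction on the level. To reach an index $t'\le t$, the scan reads only indices at most $t'$. It needs the length of $\Lambda(v_0)$ only if $t'$ lies in the second half of $J$, and then the first half lies in $[0,t]$. If all of $J$ lies in $[0,t]$, the scan runs to its end.

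**The track graphs.** Form a layered graph with a vertex $(v,a)$ for each bucket $v$ and position $1\le a\le d$. Each atom $\mathrm{link}(v,c,a,a')$ controls an edge from $(v_c,a)$ to $(v,a')$. An index occupies exactly one position at each level. So the edges with true atoms form $N$ vertex-disjoint paths. Path $t$ starts at a fixed vertex and ends in the level-$d$ bucket with string $x_t$.

To bound the degree, attach the $2d$ outgoing edges of each vertex to the leaves of a binary tree rooted there. Use $O(d)$ tree vertices, with all leaves at depth $\lceil\log_2 2d\rceil$. Do the same for incoming edges. Give each tree edge an atom implied by the atoms of the adjacent edges on its leaf side, and regard it as true when one of those is true. The true edges still form $N$ disjoint paths.

Now glue the graph to its mirror image along the last layer, using the same atoms on mirrored edges. The result is the *row track graph*. It has size $O(Nd^3)$, degree at most four, and layers $0,\dots,2D$ for some $D$. Each vertex of layer $D$ carries a row name $x$. Build the *column track graph* in the same way.

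Write $u_0(t),\dots,u_{2D}(t)$ and $w_0(t),\dots,w_{2D}(t)$ for the row and column paths of $t$. Their endpoints are fixed in advance, and their middle vertices carry $x_t$ and $y_t$.

**Reading the tables.** For each $h\le q$ and $\beta\in\{0,1\}$, add a separate copy of the following gadget.

- Each track vertex $u$ gives two nodes and an arc $u^{\rm in}\to u^{\rm out}$.
- For each track edge from $u$ to a vertex $u'$ in the next layer, its atom implies $u^{\rm out}\approx (u')^{\rm in}$.
- In each layer other than $D$, every row arc is coupled with every column arc.
- In layer $D$, arcs carrying $x$ and $y$ are coupled exactly when $T_h(x,y)=\beta$.
- For each $t$, the relation $u_0(t)^{\rm in}\approx w_0(t)^{\rm in}$ is a fact.
- For each $t$, the relation $u_{2D}(t)^{\rm out}\approx w_{2D}(t)^{\rm out}$ implies the atom saying that output $h$ of gate $t$ equals $\beta$.

Let $\mathcal D_h$ consist of the layer-$D$ arcs in the two copies for $h$. The size bound, the degree bound and property 1 follow.

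**No false atom is derived.** Take the relation that Section C assigns to the true atoms. In copy $(h,\beta)$, extend it by joining:

- $u^{\rm out}$ and $(u')^{\rm in}$ along every true track edge;
- $u_j(t)^{\rm in}$ and $w_j(t)^{\rm in}$ for all $t$ and all $j\le D$;
- $u_j(t)^{\rm out}$ and $w_j(t)^{\rm out}$ for all $j\ge D$, whenever $T_h(x_t,y_t)=\beta$.

Because the paths are disjoint, each equivalence class has at most four nodes. Two distinct equivalent in-nodes of one layer must be $u_j(t)^{\rm in}$ and $w_j(t)^{\rm in}$ for some $t$. Their out-nodes are then equivalent, unless $j=D$ and $T_h(x_t,y_t)\ne\beta$, in which case the arcs are not coupled. All implications are respected as well. Hence the closure is contained in this relation. Its clusters have at most four nodes, and only true atoms are derived.

**Every true wire atom is derived.** Proceed in topological order. Ordinary gates are immediate. At lookup gate $t$, the addresses of gates $0,\dots,t$ have been derived. By (P), so have the atoms of all edges on the two paths of $t$. In the copy with $\beta=T_h(x_t,y_t)$, the merge at layer 0 therefore passes through every layer and derives the output atom. This proves property 2. ∎

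## E Proof of Theorem 4

Let $d$ be large, and put $N=2^d$ and $n=N^2$. Let $\ell$ be the power of two in $[4d,8d)$, and put $b=2d\ell$ and $L=N/\ell$. A string $s\in\{0,1\}^b$ encodes $\ell$ addresses $s_1,\dots,s_\ell$. For a list $T$ of $b$ tables, define $\mathrm{Ext}(T,s)\in\{0,1\}^b$ by

$$\mathrm{Ext}(T,s)_h=T_h(s_1)\oplus\dots\oplus T_h(s_\ell).$$

Such parities are standard in bounded-storage cryptography [10,13]. We prove the estimate that we need. Throughout, distance means total variation distance.

**Lemma 4.** *Let $T$ be uniform, let $V$ be a random variable with at most $2^{n/16}$ values, and let $s$ be uniform and independent of $(T,V)$. The expected distance from uniform of $\mathrm{Ext}(T,s)$, given $(V,s)$, is at most $b/n$.*

*Proof.* By the triangle inequality and convexity, it suffices to bound by $1/n$ the expected distance of bit $h$ given $V,s,T_1,\dots,T_{h-1}$. Fix those earlier tables. Then $F=(-1)^{T_h}$ is still uniform on $\{\pm1\}^n$. Let $F'$ be a conditionally independent copy of $F$ given $V$, and put $\theta=\frac1n\sum_aF(a)F'(a)$. Averaging over the independent addresses gives

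$$\mathbb E\Big[\mathbb E\big[F(s_1)\cdots F(s_\ell)\mid V,s\big]^2\Big]=\mathbb E\,\theta^\ell .$$

Since $\Pr[F=f,V=v]\le2^{-n}$, we have

$$\Pr[F=f,F'=f']\le2^{-n}\sum_v\Pr[F'=f'\mid V=v].$$

Hoeffding's inequality for a uniform $f$ then gives $\Pr[|\theta|>1/2]\le2^{n/16}\cdot2e^{-n/8}$. As $2^{-\ell}\le n^{-2}$, it follows that $\mathbb E\,\theta^\ell\le2/n^2$ for large $d$. By Cauchy–Schwarz, the expected distance of the bit is at most $\frac12\sqrt{2/n^2}<1/n$. ∎

Give Alice and Bob $b$ independent uniform tables each. Let $\rho=(\rho_1,\dots,\rho_L)$ consist of public independent uniform strings of $b$ bits. Write $T^{[t]}$ for Alice's tables when $t$ is odd and Bob's when $t$ is even. Define

$$z_0=0,\qquad z_t=\mathrm{Ext}(T^{[t]},z_{t-1}\oplus\rho_t)\quad(1\le t\le L). \tag{5}$$

The next lemma follows the alternating extraction argument of [5].

**Lemma 5.** *A protocol with at most $L-1$ messages and at most $n/32$ bits guesses the first bit of $z_L$ with probability at most $1/2+2d/N$.*

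*Proof.* By averaging we may fix the protocol's coins. Pad it with empty messages, and call the messages $\Pi_1,\dots,\Pi_{L-1}$. Put

$$V_t=(\rho,z_1,\Pi_1,\dots,z_t,\Pi_t).$$

For fixed $\rho$, encoding the messages with separators shows that $V_t$ has at most $2^{bL}3^{n/32+L}\le2^{n/16}$ values.

Each pair $(z_t,\Pi_t)$ is a function of $V_{t-1}$ and $T^{[t]}$. By induction, the two players' tables are independent given $V_t$. It also follows that $T^{[t+1]}$ has the same law given $V_t$ as given $V_{t-1}$.

Let $\delta_t$ be the expected distance of $z_t$ from uniform given $V_{t-1}$. Lemma 4 with $s=\rho_1$ gives $\delta_1\le b/n$. Let $\phi(v,s)\in[0,1]$ be the distance from uniform of $\mathrm{Ext}(T^{[t+1]},s)$ given $V_{t-1}=v$. With $s$ a fresh uniform string,

$$\delta_{t+1}=\mathbb E\,\phi(V_{t-1},z_t\oplus\rho_{t+1})\le\delta_t+\mathbb E\,\phi(V_{t-1},s)\le\delta_t+b/n .$$

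The last step applies Lemma 4 for each fixed $\rho$. Thus $\delta_L\le Lb/n=2d/N$. The protocol's answer is determined by $V_{L-1}$, which proves the claim. ∎

*Proof of Theorem 4.* For fixed $\rho$, the first bit of $z_L$ is computed by a lookup circuit with $q=2b=O(d^2)$ tables, $L\ell=N$ lookup gates and $O(Nb)$ ordinary gates. Lemma 3 gives a merge system of size $O(Nd^5)$, uniformly in $\rho$. Choose the largest $d$ for which this size bound is at most $p/13$. Then

$$N=\Theta(p/\log^5p),\qquad L=\Theta(p/\log^6p),\qquad n=\Theta(p^2/\log^{10}p).$$

Apply Lemma 2 to obtain a labeled input. Number first the variables of the arc sets $\mathcal D_h$ for Alice's tables, and number last those for Bob's. These two sets of variables are disjoint and equally large, so they lie in opposite halves. The entries that depend on a player's tables therefore lie only in that player's rows. Both players can write down their rows without communication.

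For any fixed tables, the strings $z_{t-1}\oplus\rho_t$ in (5) are independent and uniform, and hence so are all $N$ addresses. The length of a level-$j$ list is binomial with parameters $2^j$ and $2^{-j}$. It exceeds $d$ with probability at most $1/(d+1)!$. The evaluation thus fails to be spread with probability at most $2N(d+1)/(d+1)!=o(1)$.

When the evaluation is spread, Lemmas 2 and 3 show that the input is connected if the first bit of $z_L$ is 1, and split otherwise. A protocol for the promise problem, stopped if it exceeds its budget outside the promise, therefore guesses that bit with probability at least $2/3-o(1)$. By Lemma 5, it uses at least $L$ messages or more than $n/32$ bits. This proves part 1. Part 2 follows from the simulation of passes by messages in Section 2. ∎
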